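# Adaptive learning in two-player Stackelberg games with global guarantees and optimal worst-case settling time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-player Stackelberg game in which the follower's fixed strategy is described by a model with $d$ unknown parameters. The leader observes responses without noise and moves at bounded speed in a convex compact subset of $\mathbb R^n$. The residual of the model is assumed to be Lipschitz and quasiconvex in the parameter. This covers affinely parameterized strategies, and also affinely parameterized follower costs, whose best responses may be discontinuous. For any threshold $\delta$ above a known mismatch bound $\varepsilon_f$, our algorithm stops in finite time without any excitation condition. In the first model, with a Lipschitz leader cost, the final *actual* cost is within $O(\delta)$ of the *global* optimum. In the second, it is at most the $\delta$-robust Stackelberg cost. For $d,n\ge2$, the algorithm needs at most $(CQ)^{(d-1)/2}$ observations and a travel time of order $(CQ)^{(d-1)(n-1)/(2n)}$, where $Q$ is of order $1/(\delta-\varepsilon_f)$ and $C$ is an absolute constant. For large $Q$, both bounds are optimal in the worst case over models, up to the value of $C$. Computation time is not counted. The results are applied to a link-flooding game.

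## I. Introduction

A defender must often commit to a policy before it knows what an attacker wants. Stackelberg games describe this situation: a leader acts first, and a follower responds to what it has seen [2]. If the game is repeated, the leader can learn from the responses. Two questions then arise. How good is the action on which the leader settles, and how long does settling take?

Yang, Poovendran, and Hespanha [1] considered continuous action sets and a smooth follower strategy that is affine in an unknown parameter. They combined a hysteresis-switched estimator with projected gradient descent. Their main theorem states that estimation stops in finite time with a small observation error, and that the leader's action asymptotically satisfies the first-order condition for the *predicted* cost. It gives no bound on the stopping time and does not cover the discontinuous responses of their network example.

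That theorem also allows the *actual* cost to be far from optimal. Take $r\in[0,1]$, the leader's cost $r+a$, and the response $a=\theta r$, where $\theta=-2$ is known only to lie in $[-2,0]$. At $r=0$ with the estimate $\hat\theta=0$, the observation error vanishes and the predicted cost is minimal. The algorithm of [1] therefore stays there, at the maximum of the actual cost $-r$.

Other methods reach stationary points of the actual cost [3], treat strongly convex games [4], or prescribe the dynamics of both players [5]. Global guarantees are known for finite games [6], [7], and regret bounds are known for responses in a reproducing kernel Hilbert space [8]. For noisy common-payoff games with $d$ linear parameters, Zhao et al. [9] proved a sample lower bound of order $\epsilon^{-(d-2)/2}$ and a covering upper bound of order $\epsilon^{-(d+2)}$. Our games are general-sum and noiseless, so their bounds are not directly comparable with ours.

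Two standard approaches do apply to our problem. Let $1/Q$ be the relative resolution at which a wrong parameter can be refuted. Enumerating a net of the parameter set takes order $Q^d$ observations. Optimism [10], [11], which always tries the most favorable consistent parameter, can take order $Q^{(d+1)/2}$ (Remark 1). We show that the optimal order is $Q^{(d-1)/2}$ for $d\ge2$, with no logarithmic factor.

In Section II, we replace the affine condition of [1] by Lipschitz continuity and quasiconvexity of a residual, and we drop all regularity of the follower's strategy. Section III describes the algorithm. Unlike that of [1], it solves global optimization problems for the known model, and we make no claim of computational efficiency.

In Section IV, we prove that the estimate and the action both become constant after an explicit time. The final action globally minimizes the predicted cost, and its predicted cost is no larger than the optimum for the true parameter. Global guarantees for the actual cost follow. Section V sharpens the bounds for affine strategies with and without mismatch. Section VI gives matching worst-case lower bounds, and Section VII treats the network example of [1].

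Several of our tools are borrowed. Maintaining a set of consistent parameters is set-membership estimation [12]. Cutting at deep points of a possibly nonconvex set appears in [13], [14], and the exponent $(d-1)/2$ is familiar from polytope approximation [15]. We measure depth by Macbeath regions [16], [17]. Our packing estimate is a version of the volume-sensitive bound of Arya, Arya, da Fonseca, and Mount [18]; see also [19]. We prove it for every norm with constants singly exponential in $d$. Visiting batches of queries along short tours [20] was used in [21]. The new elements are the algorithm, which shrinks the Macbeath regions of all competitive parameters together, and the resulting sharp bounds.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_*$ is an arbitrary norm on $\mathbb R^d$ with closed unit ball $\mathcal B$. A convex body is a compact convex set with nonempty interior. We write $\operatorname{int}K$ and $\operatorname{vol}K$ for interior and volume, and $K^\circ:=\{y:y^\top z\le1\ \forall z\in K\}$ for the polar.

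## II. Problem formulation

The leader chooses $r\in\mathcal R\subset\mathbb R^n$ and pays $J(r,a)$. The follower then chooses $a\in\mathcal A$ and pays $H(a,r)$. We take $n\ge2$, since an interval can be embedded in the plane.

**Definition 1** (Stackelberg costs). Let $\mathcal A$ be compact and let $J,H$ be continuous. For $\delta>0$, put

$$\beta(r):=\arg\min_{a\in\mathcal A}H(a,r),\qquad \beta_\delta(r):=\Big\{a\in\mathcal A:H(a,r)<\min_{a'\in\mathcal A}H(a',r)+\delta\Big\}.$$

The *Stackelberg cost* [2] and the *$\delta$-robust Stackelberg cost* [22] are

$$J^*:=\inf_{r\in\mathcal R}\max_{a\in\beta(r)}J(r,a),\qquad J^*_\delta:=\inf_{r\in\mathcal R}\sup_{a\in\beta_\delta(r)}J(r,a).$$

The follower uses a fixed unknown strategy $f:\mathcal R\to\mathcal A$. The leader generates a Lipschitz path $r(t)$ with speed at most $\bar v$ and observes $a(t)=f(r(t))$. It knows a set $\hat{\mathcal A}\supset f(\mathcal R)$, a parameter set $\Theta\subset\mathbb R^d$, and two functions:

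- a *residual* $\rho:\Theta\times\mathcal R\times\hat{\mathcal A}\to[0,\infty)$, where $\rho(x,r,a)$ measures how badly the parameter $x$ explains the response $a$ to $r$;
- a *predicted cost* $\hat J:\mathcal R\times\Theta\to\mathbb R$.

**Assumption 1** (Regularity). The following hold with known constants $D,R,L>0$ and $\varepsilon_f\ge0$.

1. The sets $\mathcal R$ and $\Theta$ are convex and compact. The diameter of $\mathcal R$ is at most $D$, and $\Theta$ lies in a translate of $R\mathcal B$.
2. For each $(r,a)$, the map $x\mapsto\rho(x,r,a)$ has convex sublevel sets and is $L$-Lipschitz for $\|\cdot\|_*$. The function $\hat J$ is lower semicontinuous.
3. There is an unknown $\theta\in\Theta$ such that $\rho(\theta,r,f(r))\le\varepsilon_f$ for all $r\in\mathcal R$.

The leader selects a threshold $\delta>\varepsilon_f$. We define

$$\eta:=\frac{\delta-\varepsilon_f}{L},\qquad Q:=1+\frac R\eta=1+\frac{LR}{\delta-\varepsilon_f}.\tag{1}$$

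The following two models satisfy Assumption 1 whenever $\mathcal R$ and $\Theta$ are convex and compact.

*Model S (parameterized strategy).* Let $\hat f(x,r)=f_0(r)+\Phi(r)x$ with $f_0,\Phi$ known and continuous, and suppose that $\|\hat f(\theta,r)-f(r)\|\le\varepsilon_f$ for all $r$. Let $\hat{\mathcal A}$ be the closed $\varepsilon_f$-neighborhood of the convex hull of the range of $\hat f$. Suppose that $J$ is continuous on $\mathcal R\times\hat{\mathcal A}$ and $\ell$-Lipschitz in $a$. Set

$$\rho(x,r,a):=\|\hat f(x,r)-a\|,\qquad \hat J(r,x):=J(r,\hat f(x,r)).$$

With $\varepsilon_f=0$, this includes the setting of [1, Th. 1].

*Model C (parameterized cost).* Let $\hat{\mathcal A}=\mathcal A$ be known and compact, and let $J$ be continuous. Let $\hat H(x,a,r)=H_0(a,r)+x^\top\phi(a,r)$ with $H_0,\phi$ known and continuous. Suppose that $H=\hat H(\theta,\cdot,\cdot)$ and that $f(r)$ minimizes $H(\cdot,r)$ up to $\varepsilon_f$. Set

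$$\rho(x,r,a):=\max_{a'\in\mathcal A}\big(\hat H(x,a,r)-\hat H(x,a',r)\big),$$

$$\hat J(r,x):=\sup\{J(r,a):a\in\mathcal A,\ \rho(x,r,a)<\delta\}.$$

Here $\rho$ is continuous, and it is a maximum of affine functions of $x$ with bounded slopes. The function $\hat J$ is lower semicontinuous because the condition $\rho(x,r,a)<\delta$ is open in $(r,x)$ for each $a$. In this model the response may jump as $r$ or $\theta$ varies.

## III. Estimation and optimization

For a convex body $K\subset\mathbb R^d$ and $x\in K$, define the centered *Macbeath region* and the *cell* of $x$ by

$$M_K(x):=\{h:x+h\in K,\ x-h\in K\},\qquad U_K(x):=x+\tfrac15\operatorname{int}M_K(x).$$

The set $M_K(x)$ is convex and symmetric, and it shrinks when $K$ does. For $s\in[0,1]$, convexity gives

$$M_K((1-s)x+sx')\supset(1-s)M_K(x)+sM_K(x').$$

By the Brunn–Minkowski inequality,

$$x\mapsto(\operatorname{vol}M_K(x))^{1/d}\ \text{ is concave on }K.\tag{2}$$

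In particular, this map is continuous on $\operatorname{int}K$.

### A. Parameter estimation

Let $V(x):=\min_{r\in\mathcal R}\hat J(r,x)$, and fix a minimizer $\pi(x)$ for each $x\in\Theta$. By Assumption 1, minimizers exist and $V$ is lower semicontinuous.

A *probe* consists of playing an action and recording the response. To *test* a parameter $p$, the leader probes $r=\pi(p)$. We say that $p$ is *confirmed* if $\rho(p,r,f(r))<\delta$, and *refuted* otherwise.

The algorithm runs in stages. After stage $j$, the *consistent set* is

$$S_j:=\{x\in\Theta:\rho(x,r,f(r))\le\varepsilon_f\text{ for every }r\text{ probed so far}\},$$

with $S_0=\Theta$. These sets are compact, convex, and nested, and they contain $\theta$. Put

$$K_j:=S_j+\eta\mathcal B,\qquad w_j(x):=\frac{\operatorname{vol}M_{K_j}(x)}{\operatorname{vol}((R+\eta)\mathcal B)}.$$

The body $K_j$ lies in a translate of $(R+\eta)\mathcal B$ and contains $x+\eta\mathcal B$ for each $x\in S_j$. Hence

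$$Q^{-d}\le w_j(x)\le1\qquad\forall x\in S_j.\tag{3}$$

The gap between $\varepsilon_f$ and $\delta$ plays a role similar to the hysteresis gap in [1]. If $p$ is refuted in stage $j$, the Lipschitz condition gives $\|p-x\|_*\ge\eta$ for all $x\in S_j$. The body $K_j$ is the closure of the open convex set $S_j+\eta\operatorname{int}\mathcal B$, which is therefore its interior. Thus

$$p\text{ is refuted in stage }j\ \Longrightarrow\ p\notin\operatorname{int}K_j.\tag{4}$$

### B. Cost minimization

Let $b_j$ be the least value of $V$ among the parameters confirmed in stages $1,\dots,j$, with $b_j:=\infty$ if there are none. Let $\gamma:=1-2^{-d}$, and let $j^*$ be the least integer with $\gamma^{j^*}<Q^{-d}$.

**Algorithm 1.** For $j=1,\dots,j^*$, do the following.

1. Let $E_j:=\{x\in S_{j-1}:w_{j-1}(x)\ge\gamma^j\}$, and start an empty batch.
2. Call $x\in E_j$ *available* if its cell in $K_{j-1}$ is disjoint from the cells of all points in the batch. While some available point has $V<b_{j-1}$, add to the batch an available point of least $V$.
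3. Test the batch by following, at speed $\bar v$, a shortest path from the current action through the corresponding actions $\pi(p)$. Then compute $S_j$ and $b_j$.

Finally, choose a confirmed parameter $\hat\theta^*$ with $V(\hat\theta^*)=b_{j^*}$. Move straight to $\hat r^*:=\pi(\hat\theta^*)$ at speed $\bar v$, and stay there.

The estimate $\hat\theta(t)$ is the parameter toward whose action the leader is moving, and it remains $\hat\theta^*$ at the end.

Step 2 is well defined. Indeed, $z\in U_K(x)$ if and only if $x\pm5(z-x)\in\operatorname{int}K$, which is an open condition on $x$. The available points therefore form a compact set, on which $V$ attains its minimum if the set is nonempty. Each batch is finite, because its cells are disjoint subsets of $K_{j-1}$ and each contains an open ball of radius $\eta/5$.

## IV. Convergence analysis

Our main result is the following.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\delta>\varepsilon_f$. From any initial action, Algorithm 1 makes finitely many probes, say $N$, and ends at a finite time $T$. Moreover:*

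1. *For all $t\ge T$, we have $\hat\theta(t)=\hat\theta^*$, $r(t)=\hat r^*$, and $\rho(\hat\theta^*,\hat r^*,f(\hat r^*))<\delta$.*
2. *The final action satisfies*
$$\hat J(\hat r^*,\hat\theta^*)=\min_{r\in\mathcal R}\hat J(r,\hat\theta^*)\le\min_{r\in\mathcal R}\hat J(r,\theta).\tag{5}$$
3. *There is an absolute constant $C$ such that, for $d\ge2$,*
$$N\le(CQ)^{\frac{d-1}2},\qquad T\le\frac{13D}{\bar v}\,(CQ)^{\frac{(d-1)(n-1)}{2n}}.\tag{6}$$
*For $d=1$, we have $N\le C\log_2(2Q)$ and $T\le(N+1)D/\bar v$.*

Item 1 says that the final estimate explains the final response. The estimate may still be far from $\theta$. However, by (5), it promises a cost no worse than the one $\theta$ itself would promise. This excludes the behavior described in the introduction.

*Proof of Theorem 1.* First, we show that each stage makes progress on every parameter that could still improve on $b_j$. We use the following geometric fact.

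**Lemma 1.** *Let $K'\subset K$ be convex bodies, let $x\in K'$, and let $p\in K\setminus\operatorname{int}K'$. If $U_K(x)\cap U_K(p)\ne\emptyset$, then $\operatorname{vol}M_{K'}(x)\le\gamma\operatorname{vol}M_K(x)$.*

*Proof.* See Appendix B-A. ∎

We claim that, for $0\le j\le j^*$,

$$x\in S_j\ \text{ and }\ V(x)<b_j\quad\Longrightarrow\quad w_j(x)\le\gamma^j.\tag{7}$$

For $j=0$, this follows from (3). Assume it for $j-1$, and take $x\in S_j$ with $V(x)<b_j$. Then $x\in S_{j-1}$ and $V(x)<b_{j-1}$, so $w_{j-1}(x)\le\gamma^{j-1}$. There are two cases.

1. If $x\notin E_j$, then $w_j(x)\le w_{j-1}(x)<\gamma^j$.
2. If $x\in E_j$, then $x$ is unavailable when step 2 ends. Let $p$ be the first point of the batch whose cell meets the cell of $x$. Since $x$ was available when $p$ was chosen, $V(p)\le V(x)<b_j$. By the definition of $b_j$, the point $p$ was refuted. Then (4) and Lemma 1 give $w_j(x)\le\gamma w_{j-1}(x)\le\gamma^j$.

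This proves (7).

Second, we prove items 1 and 2. By (3), $w_{j^*}(\theta)\ge Q^{-d}>\gamma^{j^*}$. Thus (7) forces $b_{j^*}\le V(\theta)<\infty$. Hence a confirmed parameter exists, and $V(\hat\theta^*)\le V(\theta)$, which is (5). Item 1 holds because $\hat\theta^*$ is confirmed and $f$ is fixed.

Third, we bound the size $N_j$ of batch $j$. Write $v:=\gamma^j$. By the definition of $E_j$ and by (7), every point $p$ of the batch satisfies

$$v\le w_{j-1}(p)\le\gamma^{j-1}\le2v.$$

Translate $K_{j-1}$ and scale it by $1/(R+\eta)$, so that it lies in $\mathcal B$. Call the *depth* of a point the radius of the largest $\|\cdot\|_*$-ball around it inside the scaled body. By Proposition 1 in Appendix A, there is an absolute constant $A\ge1$ with the following property. For each $t>0$, the batch has at most $A^dt/v$ points of depth at most $t$, and at most $2A^dv/t^d$ points of depth at least $t$.

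We use this with $t=v^{2/(d+1)}$. We also use it with $t=1/Q$, which is a lower bound on the depth of every point of the batch. This gives

$$N_j\le3A^dv^{-\frac{d-1}{d+1}},\qquad N_j\le2A^dvQ^d.\tag{8}$$

If $d=1$, then $N_j\le3A$ and $j^*\le\log_2(2Q)$. Each move has length at most $D$, so item 3 follows in this case.

Now let $d\ge2$ and $v_*:=Q^{-(d+1)/2}$. Both $v^{-(d-1)/(d+1)}$ and $vQ^d$ equal $Q^{(d-1)/2}$ at $v=v_*$. Since $(d-1)/(d+1)\ge1/3$, (8) implies

$$N_j\le3A^dQ^{\frac{d-1}2}\min\{v_*/\gamma^j,\ \gamma^j/v_*\}^{1/3}.$$

The last factor decays geometrically on both sides of $v_*$. Also, $1-\gamma^{1/6}\ge2^{-d}/6$. Hence, for every $q\in[1/2,1]$,

$$\sum_jN_j^q\le12\cdot2^d\Big(3A^dQ^{\frac{d-1}2}\Big)^q\le\Big(432\,(4A)^dQ^{\frac{d-1}2}\Big)^q\le(CQ)^{\frac{q(d-1)}2},\tag{9}$$

where $C:=432^2(4A)^4$. Taking $q=1$ bounds $N$.

Finally, we bound the travel time using an estimate of the type proved by Few [20].

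**Lemma 2.** *Any $m\ge1$ points of $\mathcal R$ can be visited, from any starting point in $\mathcal R$, along a path in $\mathcal R$ of length at most $12Dm^{1-1/n}$.*

*Proof.* See Appendix B-B. ∎

Including the last move, $\bar vT\le D+12D\sum_jN_j^{1-1/n}$. Applying (9) with $q=1-1/n$ completes the proof of Theorem 1. ∎

We next turn (5) into guarantees for the actual cost. In Model S, the observation error of [1] is

$$e_{\rm obs}:=\big(\hat f(\hat\theta,r)-a,\ \hat J(r,\hat\theta)-J(r,a)\big).$$

**Corollary 1.** *In Model S, for all $t\ge T$, we have $\|e_{\rm obs}(t)\|<\delta\sqrt{1+\ell^2}$ and*

$$J(r(t),a(t))\le\inf_{r\in\mathcal R}J(r,f(r))+\ell(\delta+\varepsilon_f).\tag{10}$$

*Proof.* We have $|\hat J(r,x)-J(r,a)|\le\ell\rho(x,r,a)$. Together with item 1 of Theorem 1, this bounds $e_{\rm obs}$. Together with (5), it gives, for every $r$,

$$J(\hat r^*,f(\hat r^*))\le\hat J(\hat r^*,\hat\theta^*)+\ell\delta\le\hat J(r,\theta)+\ell\delta\le J(r,f(r))+\ell(\delta+\varepsilon_f).\qquad∎$$

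Under the hypotheses of [1, Th. 1], take $\varepsilon_f=0$ and $\delta=\varepsilon_{\rm obs}/\sqrt{1+\ell^2}$. Algorithm 1 then delivers both conclusions of that theorem. The first-order condition holds exactly from time $T$ on, because $\hat r^*$ minimizes $\hat J(\cdot,\hat\theta^*)$. The guarantee (10) and the time bound are additional.

**Corollary 2.** *In Model C, for all $t\ge T$,*

$$J(r(t),a(t))\le J^*_\delta.\tag{11}$$

*Moreover, $J^*_\delta\to J^*$ as $\delta\downarrow0$. If the Stackelberg cost is a continuous function of the parameter on $\Theta$, this convergence is uniform over $\Theta$.*

*Proof.* Item 1 of Theorem 1 and the definition of $\hat J$ give $J(\hat r^*,f(\hat r^*))\le\hat J(\hat r^*,\hat\theta^*)$. The right-hand side of (5) equals $J_\delta^*$, which proves (11).

Write $J^*(x)$ and $J_\delta^*(x)$ for the costs when the parameter is $x$, and let

$$\bar V_\delta(x):=\inf_{r\in\mathcal R}\max\{J(r,a):a\in\mathcal A,\ \rho(x,r,a)\le\delta\}.$$

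Then $J^*(x)\le J^*_\delta(x)\le\bar V_\delta(x)$. Fix $r$. By compactness of $\mathcal A$ and continuity, the inner maximum is upper semicontinuous in $x$, and it decreases to its value at $\delta=0$ as $\delta\downarrow0$. Hence $\bar V_\delta$ is upper semicontinuous and decreases pointwise to $J^*(\cdot)$.

If $J^*(\cdot)$ is continuous, then for each $\varepsilon>0$ the sets $\{x:\bar V_\delta(x)<J^*(x)+\varepsilon\}$ form a nested open cover of $\Theta$. By compactness, one of them is all of $\Theta$. ∎

Thus, against an exactly rational follower, the leader's cost is at most $J^*+\varepsilon$ after a finite time whenever $\delta$ is small enough.

**Remark 1.** Optimism alone does not achieve (6) under Assumption 1. Let $\Theta=\mathcal R$ be the Euclidean unit ball in $\mathbb R^d$, and take $\theta=0$, $\varepsilon_f=0$, $\delta\le1/4$, and

$$\rho(x,r,a)=\max\big\{0,\ x^\top r-\max\{\|r\|^2-\delta,0\}\big\},\qquad\hat J(r,x)=\|r-x\|-\|x\|.$$

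Then $\pi(x)=x$ and $V(x)=-\|x\|$. A rule that always tests a consistent minimizer of $V$ selects a consistent point $p$ of largest norm. While $\|p\|\ge1/2$, that point is refuted. The test removes at most a cap of height $\delta/\|p\|$ from the ball of radius $\|p\|$, and this cap has volume $O_d(\delta^{(d+1)/2})$. Removing the whole shell $\|x\|\ge1/2$ therefore takes $\Omega_d(\delta^{-(d+1)/2})$ tests.

**Remark 2.** Corollary 1 uses affinity only to verify Assumption 1. It therefore also holds for scalar strategies $\hat f(x,r)=\sigma(\Phi(r)x)$ with $\sigma$ monotone and Lipschitz, such as saturated responses.

## V. Model mismatch

In Model S, the leader knows in advance which linear measurement of $\theta$ each probe will provide. A preliminary round of probes then removes the dependence on $L$ and $R$, so that $Q$ depends only on the ratio of the threshold to the mismatch. Item 1 below is elementary linear algebra, and is included for comparison.

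**Theorem 2.** *Consider Model S.*

1. *If $\varepsilon_f=0$, the leader can reach an exact minimizer of $J(r,f(r))$, with $e_{\rm obs}=0$, using at most $d$ probes and time at most $13(D/\bar v)\,d^{1-1/n}$.*
2. *If $\varepsilon_f>0$ and $d\ge2$, then at most $5^d$ preliminary probes followed by Algorithm 1 achieve the conclusions of Corollary 1. The total number of probes and the total time satisfy (6) with $Q=\delta/(\delta-\varepsilon_f)$ and a larger absolute constant $C$.*

*Proof.* For item 1, choose at most $d$ actions $r_k$ such that the rows of the matrices $\Phi(r_k)$ span the rows of every $\Phi(r)$. Probe these actions. Every consistent parameter $x$ then satisfies $\hat f(x,\cdot)=f$, so $\pi(x)$ is optimal. Lemma 2 bounds the time.

For item 2, define

$$F:=\{\Phi(r)^\top e:r\in\mathcal R,\ \|e\|\le1\},\qquad|x|_F:=\max_{y\in F}y^\top x=\max_{r\in\mathcal R}\|\Phi(r)x\|.$$

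Equip the span of $F$ with the norm whose unit ball is $\operatorname{conv}F$. Take a maximal subset $\{\Phi(r_k)^\top e_k\}$ of $F$ whose pairwise distances exceed $1/2$. By comparing volumes, it has at most $5^d$ elements. By maximality,

$$|x|_F\le\max_k\|\Phi(r_k)x\|+\tfrac12|x|_F\qquad\forall x\in\mathbb R^d.$$

After the actions $r_k$ are probed, any two consistent parameters $x,x'$ satisfy $\|\Phi(r_k)(x-x')\|\le2\varepsilon_f$ for all $k$. Hence $|x-x'|_F\le4\varepsilon_f$.

Now run Algorithm 1 with this consistent set in place of $\Theta$. Use the norm $\|x\|_*:=|x|_F+\epsilon\|x\|$, where $\epsilon>0$ satisfies $\epsilon\operatorname{diam}\Theta\le\varepsilon_f$. Assumption 1 holds with $L=1$ and $R=5\varepsilon_f$, so the quantity $Q$ in (1) is at most $5\delta/(\delta-\varepsilon_f)$. Since $5^d\le625^{(d-1)/2}$ and both exponents in (6) are at least $1/4$, the preliminary probes and their travel time from Lemma 2 are absorbed by enlarging $C$. ∎

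**Remark 3.** The mismatch condition in [1, Th. 3] is weighted by the matrix

$$\Gamma(x',r,a):=\begin{bmatrix}I\\ \int_0^1\nabla_aJ\big(r,s\hat f(x',r)+(1-s)a\big)\,ds\end{bmatrix}.$$

To keep exactly the same thresholds, take $\rho(x,r,a):=\max_{x'\in\Theta}\|\Gamma(x',r,a)(\hat f(x,r)-a)\|$. This residual is convex and Lipschitz in $x$, and it dominates $\|e_{\rm obs}\|$ at $\hat\theta=x$. Under [1, Assumption 3], it satisfies $\rho(\theta,r,f(r))\le\varepsilon_f$. For every $\delta=\varepsilon_{\rm obs}>\varepsilon_f$, the argument of Corollary 1 then gives $\|e_{\rm obs}\|<\varepsilon_{\rm obs}$ after time $T$. It also gives an actual cost within $\varepsilon_{\rm obs}+\varepsilon_f$ of the global optimum.

## VI. Lower bounds

We now allow the leader to randomize and to use the responses along its entire path. A *rule* maps a random seed and a response signal to a $\bar v$-Lipschitz path in $\mathcal R$. The path on $[0,t]$ may depend only on the seed and on the signal on $[0,t]$, and its starting point does not depend on the signal.

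The construction hides the parameter in a spherical cap, as in [9], [23]. Related constructions for misspecified linear models appear in [24]. We also separate the informative actions in space.

**Theorem 3.** *Let $d,n\ge2$ and $0<\eta\le1/400$, and let $\mathcal R$ and $\Theta$ be Euclidean unit balls. Consider the following cases.*

1. *Model C with $\varepsilon_f=0$, $\delta=\eta$, and $m=\lceil(24\eta)^{-(d-1)/2}\rceil$. The target is (11).*
2. *Model S with $\varepsilon_f=1-2\eta$, $\delta=1-\eta$, $\ell=1$, and the same $m$. The target is (10).*
3. *Model S with $\varepsilon_f=0$ and $m=d\ge4$. The target is an actual cost below $\min_rJ(r,f(r))+1$.*

*In each case there is a model with smooth data and $L=R=1$ that has the following property. For every rule, there is a follower satisfying the model against which, with probability at least $1/2$, the target fails at all times*

$$t\le m^{1-1/n}/(8\bar v).$$

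*For a leader that plays in discrete rounds without a speed limit, the same holds for the first $\lfloor m/2\rfloor$ rounds.*

*Proof.* Note that $m\ge4$. We use the fact that a ball of radius $s_0$ in $\mathbb R^k$ contains at least $(s_0/s)^k$ points with pairwise distances at least $s$. Indeed, the balls of radius $s$ around a maximal such set cover it.

In cases 1 and 2, choose $m$ points with pairwise distances at least $\sqrt{6\eta}$ in the ball of radius $1/2$ about the origin of $\mathbb R^{d-1}$. Lift them vertically to points $u_1,\dots,u_m$ of the upper unit hemisphere of $\mathbb R^d$. Lifting does not decrease distances, and the last coordinates are at least $\sqrt3/2$. Therefore

$$0\le u_i^\top u_k\le1-3\eta\qquad(i\ne k).\tag{12}$$

In case 3, let $u_1,\dots,u_m$ be the standard basis.

Put $s:=m^{-1/n}$, and choose $c_1,\dots,c_m\in\mathcal R$ with pairwise distances at least $s$. Let $B_i$ be the closed ball of radius $s/4$ about $c_i$. Let $\chi_i:\mathbb R^n\to[0,1]$ be smooth, vanish outside $B_i$, and satisfy $\chi_i(c_i)=1$. Set $g(r):=\sum_i\chi_i(r)u_i$, so that $\|g\|\le1$. Follower $i$ has the parameter $\theta=u_i$, and the games are as follows.

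1. Take $\mathcal A=[0,1]$, $J=1-a$, and $\hat H(x,a,r)=a\,(1-2\eta-x^\top g(r))$. By (12), the only best response outside $B_i$ is $a=0$, which costs the leader $1$. At $c_i$, we have $H=-2\eta a$, so $\beta_\delta(c_i)=(1/2,1]$ and $J^*_\delta\le1/2$.
2. Take $J=-a$, $\hat f(x,r)=x^\top g(r)$, and $f=(1+\varepsilon_f)\chi_i$. By (12), the mismatch is at most $\varepsilon_f$. The right-hand side of (10) equals $-\eta$, while the cost outside $B_i$ is $0$.
3. Take $J=-a$, $\hat f(x,r)=x^\top g(r)$, and $f=\chi_i$. There is no mismatch. The optimum is $-1$, while the cost outside $B_i$ is $0$.

In cases 2 and 3, $f$ is the best response for $H=(a-f(r))^2$ on $\mathcal A=[0,2]$. In all three cases, whenever $r\notin B_i$, follower $i$ responds with $0$ and the target fails.

Fix the seed, and let $r^0$ be the path that the rule produces from the zero signal. The balls $B_i$ are at least $s/2$ apart. By the time $\tau:=ms/(8\bar v)$, the path $r^0$ has therefore met at most $1+2\bar v\tau/s=1+m/4\le m/2$ of them.

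Suppose that $r^0$ misses $B_i$ on $[0,\tau]$. Then the path played against follower $i$ equals $r^0$ on $[0,\tau]$. To see this, suppose that the two agree up to a time $t_0<\tau$. The played path remains outside the closed set $B_i$ for a short time after $t_0$. Its responses therefore remain zero, and the agreement extends beyond $t_0$.

Thus, for each seed, the target fails throughout $[0,\tau]$ for at least half of the followers. Averaging over the seed proves the first claim. In discrete rounds, each action lies in at most one $B_i$, and the same argument applies. ∎

Case 1 shows that both bounds in (6) are optimal up to the value of $C$, even against an exactly rational follower with no mismatch. Case 2 shows the same for item 2 of Theorem 2 when $\delta/\varepsilon_f$ is close to $1$. Case 3 shows that item 1 of Theorem 2 is optimal up to a constant factor. These are worst-case statements: the models in cases 1 and 2 depend on $\eta$.

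## VII. Network example

Consider the link-flooding game of [1, Sec. VI] with $k\in\{2,3\}$ parallel links of unit capacity. The router chooses $r\in[0,1]^k$ with $\sum_lr_l=k/2$. The attacker chooses $a\in[0,1]^k$ with $\sum_la_l=k-1$. The traffic delivered on link $l$ is $u_l=\min\{r_l,1-a_l\}$, and the costs are

$$J=-\sum_lu_l,\qquad H=\sum_l\theta_lu_l,\qquad\theta_1=1.$$

The four attackers simulated in [1] have the weights $(1,1)$, $(1,\frac13)$, $(1,1,1)$, and $(1,\frac34,1)$. Their best responses are discontinuous. For three links, the strategy model in [1] has 1200 parameters and a mismatch that does not vanish.

Suppose instead that the router knows the attacker's action set and the form of $H$, but not $(\theta_2,\dots,\theta_k)\in\Theta:=[0,1]^{k-1}$. This is Model C with $d=k-1$ and $\varepsilon_f=0$. In the maximum norm, we may take $R=1/2$ and $L=k/2$. We claim that each of the four attackers satisfies

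$$J^*_\delta\le J^*+(k-1)\delta\qquad\text{for }0<\delta\le1/4.\tag{13}$$

Put $s_l:=1-a_l$, so that $s$ ranges over the probability simplex. Define $h$ by $\sum_lh/\theta_l=k/2$. Since $H$ is concave in $s$, a vertex $s=e_l$ with least $\theta_lr_l$ is a best response. For this vertex $\theta_lr_l\le h$, and the router pays $-r_l$. As $\theta_2$ is the least weight, $J^*\ge-h/\theta_2$.

Now let $r_l=h+\delta$ for $l\ne2$, and let $r_2=h/\theta_2-(k-1)\delta$. This action is feasible, and $\min_aH(a,r)\le\theta_2r_2\le h$. A response with $s_l\ge r_l$ for some $l\ne2$ has $H\ge h+\delta$, so it is not in $\beta_\delta(r)$. Every other response delivers

$$\sum_{l\ne2}s_l+\min\{r_2,s_2\}\ge r_2.$$

Hence $J^*_\delta\le-r_2$, which proves (13).

By Corollary 2, the router's final cost is at most $J^*+(k-1)\delta$, however the attacker's strategy breaks ties. For two links, this takes $O(\log(1/\delta))$ probes. For three links, the action set is planar, so it takes $O(\delta^{-1/2})$ probes and time $O(\delta^{-1/4}/\bar v)$. We do not claim that these rates are optimal for this particular game.

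## VIII. Conclusion

We showed that a leader with a Lipschitz, quasiconvex residual model can stop learning in finite time without persistent excitation. For parameterized strategies and parameterized costs, this yields a global guarantee on the actual cost, even when the responses are discontinuous. For $d,n\ge2$ and small threshold gaps, we determined the worst-case number of probes and the worst-case settling time up to an absolute constant in the base.

The results rely on noiseless observations, a fixed follower strategy, and a known mismatch bound. Removing these restrictions, and finding model classes for which the batches can be computed efficiently, are topics for future work.

## Appendix A: Packing Macbeath regions

Let $\omega_d$ be the volume of the Euclidean unit ball in $\mathbb R^d$. We use three classical inequalities.

- *Rogers–Shephard* [25]: every convex body $P\subset\mathbb R^d$ satisfies $\operatorname{vol}(P-P)\le\binom{2d}d\operatorname{vol}P\le4^d\operatorname{vol}P$.
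- *Blaschke–Santaló* [25]: every origin-symmetric convex body $M$ satisfies $\operatorname{vol}M\operatorname{vol}M^\circ\le\omega_d^2$.
- *Bourgain–Milman* [26]: every such $M$ satisfies $\operatorname{vol}M\operatorname{vol}M^\circ\ge c^d\omega_d^2$, where $c>0$ is an absolute constant.

The proof below also uses exponential tilts, as in [27], and a convolution argument in the spirit of Milman and Pajor [28].

**Proposition 1.** *There is an absolute constant $A\ge1$ with the following property. Let $K\subset\mathcal B$ be a convex body, and let $x_1,\dots,x_m\in\operatorname{int}K$ have pairwise disjoint cells. Put*

$$w_i:=\frac{\operatorname{vol}M_K(x_i)}{\operatorname{vol}\mathcal B},\qquad t_i:=\max\{t:x_i+t\mathcal B\subset K\}.$$

*Then, for every $t>0$,*

$$\sum_{i:\,t_i\le t}w_i\le A^dt,\qquad\sum_{i:\,t_i\ge t}\frac1{w_i}\le\frac{A^d}{t^d}.\tag{14}$$

*Proof.* Write $M_i:=M_K(x_i)$.

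*First inequality.* All $t_i$ are at most $1$, so we may assume that $t\le1$. Put $s:=6t/5$, and let $W$ be the union of the cells with $t_i\le t$.

For such an $i$, the set $x_i+t_i\mathcal B$ touches the boundary of $K$. Let $u$ be an outer normal to $K$ at a point of contact. Scale it so that $\max_{z\in\mathcal B}u^\top z=1$, and let $b\in\mathcal B$ attain this maximum. Then $u^\top z'\le u^\top x_i+t$ for all $z'\in K$, so $|u^\top h|\le t$ on $M_i$. Hence every $z\in U_K(x_i)$ satisfies $u^\top z'\le u^\top z+s$ for all $z'\in K$. It follows that $z+h\notin K$ whenever

$$h\in sb+s\{b'\in\mathcal B:u^\top b'>0\}.$$

These vectors $h$ fill a fraction $2^{-d-1}$ of $2s\mathcal B$. By Fubini's theorem,

$$2^{-d-1}\operatorname{vol}W\le\sup_{h\in2s\mathcal B}\operatorname{vol}\{z\in K:z+h\notin K\}.$$

Fix $h\ne0$. A line parallel to $h$ meets the set on the right in length at most $\|h\|$, and it does so only if it meets $\mathcal B$. Every such line that meets $\mathcal B$ meets $(\mathcal B+[-h/2,h/2])\setminus\mathcal B$ in length exactly $\|h\|$. Since $\mathcal B+[-h/2,h/2]\subset(1+s)\mathcal B$, the supremum is at most

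$$\big((1+6t/5)^d-1\big)\operatorname{vol}\mathcal B\le(11/5)^d\,t\operatorname{vol}\mathcal B,$$

where we used convexity in $t\in[0,1]$. Finally, $\operatorname{vol}W=5^{-d}\operatorname{vol}\mathcal B\sum_{t_i\le t}w_i$. Thus $\sum_{t_i\le t}w_i\le44^dt$.

*Second inequality.* Fix $i$ with $t_i\ge t$, and define

$$G:=K-x_i,\qquad P_i:=G^\circ,\qquad Z_i(y):=\int_Ge^{y^\top z}\,dz,\qquad\psi(z):=\operatorname{vol}M_G(z).$$

Note that $\psi(0)=\operatorname{vol}M_i$ and $P_i\subset t^{-1}\mathcal B^\circ$. By (2), $\psi^{1/d}$ has a supergradient at the interior point $0$. So there is a vector $y_i$ with

$$0\le\psi(z)^{1/d}\le\psi(0)^{1/d}\big(1-y_i^\top z/d\big)\qquad\forall z\in G.$$

Consequently, $y_i\in dP_i$ and $\psi(z)\le\psi(0)e^{-y_i^\top z}$ on $G$. Writing a pair of points of $G$ as $(z+h,z-h)$, we obtain

$$Z_i(y_i)^2=2^d\int_Ge^{2y_i^\top z}\psi(z)\,dz\le2^d\psi(0)Z_i(y_i).$$

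Hence $Z_i(y_i)\le2^d\operatorname{vol}M_i$.

Now let

$$Y_i:=\tfrac12y_i+\tfrac d2P_i\ \subset\ dP_i\ \subset\ \tfrac dt\mathcal B^\circ.$$

For $y\in Y_i$, since $G/2\subset G$,

$$Z_i(y)\le e^{d/2}\int_Ge^{y_i^\top z/2}\,dz=(2\sqrt e)^d\int_{G/2}e^{y_i^\top z}\,dz\le(4\sqrt e)^d\operatorname{vol}M_i.$$

Let $\mu_y$ be the probability measure on $K$ with density proportional to $e^{y^\top z}$. It does not depend on $i$. By the symmetry of $M_i$ and Jensen's inequality, every $y\in Y_i$ satisfies

$$\mu_y(U_K(x_i))=\frac1{Z_i(y)}\int_{M_i/5}e^{y^\top h}\,dh\ge\frac{5^{-d}\operatorname{vol}M_i}{Z_i(y)}\ge(20\sqrt e)^{-d}.$$

The cells are disjoint, so no $y$ belongs to more than $(20\sqrt e)^d$ of the sets $Y_i$. Integrate this bound over $(d/t)\mathcal B^\circ$ and use $\operatorname{vol}Y_i=(d/2)^d\operatorname{vol}P_i$. This gives

$$\sum_{i:\,t_i\ge t}\operatorname{vol}P_i\le(40\sqrt e/t)^d\operatorname{vol}\mathcal B^\circ.\tag{15}$$

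On the other hand, $M_i^\circ=\operatorname{conv}(P_i\cup-P_i)\subset P_i-P_i$. The three classical inequalities yield

$$\operatorname{vol}P_i\ge4^{-d}\operatorname{vol}M_i^\circ\ge\Big(\frac c4\Big)^d\frac{\omega_d^2}{\operatorname{vol}M_i}\ge\Big(\frac c4\Big)^d\frac{\operatorname{vol}\mathcal B^\circ}{w_i}.$$

Together with (15), this proves (14) with $A:=\max\{44,\ 160\sqrt e/c\}$. ∎

## Appendix B: Proof of technical lemmas

### A. Proof of Lemma 1

Translate so that $x=0$, and write $M:=M_K(0)$. We first verify the standard overlap property $p\in M/2$; compare [17], [18]. Since the cells meet, there are $h\in M$ and $h'\in M_K(p)$ with $h/5=p+h'/5$. Then

$$p-h'=6p-h\in K,\qquad p+h'=h-4p\in K.$$

Averaging these points with $h\in K$ and $-h\in K$, respectively, gives $3p\in K$ and $-2p\in K$. As $0\in K$, we get $2p\in M$.

Since $p\notin\operatorname{int}K'$, there is $u\ne0$ with $u^\top z\le u^\top p$ for all $z\in K'$. In particular, $u^\top p\ge0$ and

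$$M_{K'}(0)\subset\{h\in M:|u^\top h|\le u^\top p\}.$$

The set $X:=p+\frac12\{h\in M:u^\top h>0\}$ lies in $M$ and has volume $2^{-d-1}\operatorname{vol}M$. Every $z\in X$ satisfies $u^\top z>u^\top p$. Thus $X$ and $-X$ are disjoint subsets of $M\setminus M_{K'}(0)$, and $\operatorname{vol}M_{K'}(0)\le(1-2^{-d})\operatorname{vol}M$. ∎

### B. Proof of Lemma 2

Consider $k\ge2$ points of $\mathcal R$, and let $s\le D$ be their least pairwise distance. The open balls of radius $s/2$ around them are disjoint and lie in a ball of radius $3D/2$. Hence $s\le3Dk^{-1/n}$.

Delete one point of a closest pair, take a closed tour of the remaining points, and restore the deleted point by a detour of length $2s$. By induction, $m$ points have a closed polygonal tour of length at most

$$6D\sum_{k=2}^mk^{-1/n}\le6D\int_1^m\xi^{-1/n}\,d\xi\le12D\,(m^{1-1/n}-1).$$

Reaching the tour from the starting point adds at most $D$. The path stays in $\mathcal R$ by convexity. ∎

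## References

[1] G. Yang, R. Poovendran, and J. P. Hespanha, "Adaptive learning in two-player Stackelberg games with application to network security," arXiv:2101.03253, 2021.

[2] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed. SIAM, 1999.

[3] C. Maheshwari, J. Cheng, S. S. Sastry, L. Ratliff, and E. Mazumdar, "Follower agnostic methods for Stackelberg games," arXiv:2302.01421, 2023.

[4] Y. Li and S. Han, "Solving strongly convex and smooth Stackelberg games without modeling the follower," arXiv:2303.06192, 2023.

[5] B. Ratto, A. Williams, M. Krstić, T. Başar, and A. Scheinker, "Nested extremum seeking converges to Stackelberg equilibrium," arXiv:2603.24756, 2026.

[6] J. Letchford, V. Conitzer, and K. Munagala, "Learning and approximating the optimal strategy to commit to," in *Proc. SAGT*, 2009.

[7] B. Peng, W. Shen, P. Tang, and S. Zuo, "Learning optimal strategies to commit to," in *Proc. AAAI*, 2019.

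[8] P. G. Sessa, I. Bogunovic, M. Kamgarpour, and A. Krause, "Learning to play sequential games versus unknown opponents," in *Proc. NeurIPS*, 2020.

[9] G. Zhao, B. Zhu, J. Jiao, and M. I. Jordan, "Online learning in Stackelberg games with an omniscient follower," arXiv:2301.11518, 2023.

[10] P. R. Kumar and A. Becker, "A new family of optimal adaptive controllers for Markov chains," *IEEE Trans. Autom. Control*, vol. 27, 1982.

[11] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *Proc. NIPS*, 2013.

[12] M. Milanese and A. Vicino, "Optimal estimation theory for dynamic systems with set membership uncertainty: An overview," *Automatica*, vol. 27, 1991.

[13] A. Basu and T. Oertel, "Centerpoints: A link between optimization and convex geometry," arXiv:1511.08609, 2015.

[14] S. Har-Peled, M. Jones, and S. Rahul, "Active learning a convex body in low dimensions," arXiv:1903.03693, 2019.

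[15] E. M. Bronshteyn and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, 1975.

[16] A. M. Macbeath, "A theorem on non-homogeneous lattices," *Ann. of Math.*, vol. 56, 1952.

[17] G. Ewald, D. G. Larman, and C. A. Rogers, "The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space," *Mathematika*, vol. 17, 1970.

[18] R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount, "Optimal bound on the combinatorial complexity of approximating polytopes," arXiv:1910.14459, 2019.

[19] S. Arya, G. D. da Fonseca, and D. M. Mount, "Economical convex coverings and applications," arXiv:2303.08349, 2023.

[20] L. Few, "The shortest path and the shortest road through n points," *Mathematika*, vol. 2, 1955.

[21] Q. Chen and R. Al Kontar, "The traveling bandit: A framework for Bayesian optimization with movement costs," arXiv:2410.14533, 2024.

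[22] J. Gan, M. Han, J. Wu, and H. Xu, "Robust Stackelberg equilibria," in *Proc. ACM EC*, 2023.

[23] K. Dong, J. Yang, and T. Ma, "Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature," in *Proc. NeurIPS*, 2021.

[24] T. Lattimore, C. Szepesvári, and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," arXiv:1911.07676, 2019.

[25] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.

[26] J. Bourgain and V. D. Milman, "New volume ratio properties for convex symmetric bodies in $\mathbb R^n$," *Invent. Math.*, vol. 88, 1987.

[27] B. Klartag, "On convex perturbations with a bounded isotropic constant," *Geom. Funct. Anal.*, vol. 16, 2006.

[28] V. D. Milman and A. Pajor, "Entropy and asymptotic geometry of non-symmetric convex bodies," *Adv. Math.*, vol. 152, 2000.
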